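# Sharp Limits of Ellipsoid-Certified Input Filtering against Actuator Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear plant can be protected against actuator attacks by a linear time-invariant input filter whose safety is certified by an invariant ellipsoid of the joint plant and filter state. We determine how much this design principle can gain over static attenuation. Inputs lie in a centered ball, the filter is within H-infinity distance $\gamma<1$ of the identity, and $\nu$ bounds the smaller of the plant and filter orders. For attacks without a stealth constraint, the largest gain over all plants is, up to absolute constants, $1+\gamma\sqrt{\log\nu}$ for one actuator or a diagonal filter, and $1+\gamma\sqrt{\nu}$ for filters that may couple actuators. Without coupling, a large certified gain therefore requires exponentially many states in both the plant and the filter. We also show that when one quadratic function certifies both invariance and distortion, as in the synthesis of Escudero, Murguia, Massioni and Zamaï, a constant gain preserves the same ellipsoid of plant states, even for stealthy attacks.

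## I. Introduction

An adversary who overwrites the control signals of a networked system can steer the plant anywhere in its reachable set. Set-theoretic defenses shrink this set, for instance by tightening actuator limits [4] or by redesigning the controller [5]. Escudero, Murguia, Massioni and Zamaï [1] proposed passing the received signal through a dynamic filter. An invariant ellipsoid certifies safety, and an $H_\infty$ constraint keeps the filter close to the identity. The motivation is that a dynamic restriction should cost less than a static one. The approach is developed further in [2], [3]. These works give synthesis conditions, and we know of no result that determines the possible advantage of a certified dynamic filter.

In this paper we determine that advantage for inputs in a centered ball and distortion $\gamma<1$. We measure it by the factor by which the reachable set of the best static filter can exceed the certified ellipsoid. Let $\nu$ bound the smaller of the plant and filter orders. For non-stealthy attacks, the largest factors over all stable plants are as follows.

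| Certificate | Filter | Largest factor |
|---|---|---|
| One quadratic function for invariance and distortion, as in [1] | any | at most $1$ |
| Any invariant ellipsoid | one actuator, or diagonal | $\asymp 1+\gamma\sqrt{\log\nu}$ |
| Any invariant ellipsoid | two or more actuators, coupling allowed | $\asymp 1+\gamma\sqrt{\nu}$ |

The last two rows limit every synthesis method that ends with an invariant ellipsoid, whatever its parametrization and however it checks the distortion.

Sharing a Lyapunov matrix between specifications is a known source of conservatism [6]. So is the ellipsoidal bound on the peak gain of a fixed system [7], [8]. The peak gain of a system of order $n$ is $O(n)$ times its $H_\infty$ norm [9]. The closest estimate to ours is due to Baranov and Zarouf [10]: a rational function of degree $n$ with no poles in $|z|<1/\lambda$ has Taylor coefficients whose $\ell^1$ norm is $O(\sqrt{n/(1-\lambda)})$ times their $\ell^2$ norm. Auxemery, Borichev and Zarouf [11] proved that this is asymptotically sharp. Our $\sqrt\nu$ rate is a continuous-time relative of these results.

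The $\sqrt{\log\nu}$ rate is the main contribution and needs a different argument. A scalar filter and its inverse can be exponentially large just left of the imaginary axis. However, the logarithmic derivative is only of size $O(\nu)$ away from zeros and poles. We continue this derivative analytically, while controlling the slow zeros that the filter is free to have.

Section II states the problem and Section III collects the tools. Section IV gives the theorems and proves the upper bounds. Section V constructs the matching examples.

***Notation:*** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. For functions on $[0,\infty)$, $\|\cdot\|_p$ is the $L^p$ norm of the Euclidean length. We write $\mathbb D_r=\{s\in\mathbb C:|s|\le r\}$. The letter $C$ denotes absolute constants that may change between occurrences, and $a\asymp b$ means $b/C\le a\le Cb$.

## II. Problem Formulation

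### A. System Dynamics

The plant is
$$\dot x_p=A_px_p+B_pu_p,\qquad x_p\in\mathbb R^{n_p},\quad u_p\in\mathbb R^m, \tag{1}$$
with $A_p$ Hurwitz and $(A_p,B_p)$ controllable. For $c\in\mathbb R^{n_p}$, put
$$g_c(t)=c^\top e^{A_pt}B_p,\qquad G_c(s)=c^\top(sI-A_p)^{-1}B_p .$$
Let $\mathcal R_p$ be the closure of the set reachable from the origin with $|u_p(t)|\le1$. This convex set has support function $c\mapsto\|g_c\|_1$.

### B. Adversarial Capabilities

The adversary chooses the received signal $u_c$, subject to $|u_c(t)|\le1$. A *stealthy* adversary must also keep $x_p$ in a normal operation set $X_n$. Attacks are non-stealthy except in Theorem 2.

A bound $u_c^\top Ru_c\le1$ reduces to the unit ball by a change of input coordinates. The distortion defined below is then the one used in [1] whenever $R$ is a multiple of the identity. This is always so for $m=1$, and it is so in the example of [1].

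### C. Safety-Preserving Filters

The filter is
$$\dot x_f=A_fx_f+B_fu_c,\qquad u_p=C_fx_f+D_fu_c, \tag{2}$$
with order $n_f\ge0$, Hurwitz matrix $A_f$ and transfer matrix $F$. Throughout, it satisfies the distortion constraint
$$\|F-I\|_{H_\infty}\le\gamma,\qquad 0<\gamma<1. \tag{3}$$
(For $\gamma\ge1$ the filter $F=0$ would be allowed.) The partial filtering of [1] is a special case, since bypassing channels does not increase the distortion.

The extended state $\zeta=(x_p,x_f)$ obeys $\dot\zeta=A\zeta+Bu_c$, where
$$A=\begin{bmatrix}A_p&B_pC_f\\0&A_f\end{bmatrix},\qquad B=\begin{bmatrix}B_pD_f\\B_f\end{bmatrix}.$$

**Definition 1 (Certificate).** A certificate is a matrix $Q\succ0$ such that $\{\zeta:\zeta^\top Q\zeta\le1\}$ is invariant under all inputs with $|u_c|\le1$.

The projection of this ellipsoid onto the plant states is
$$\mathcal E_p=\{x:x^\top X^{-1}x\le1\},$$
where $X$ is the upper-left $n_p\times n_p$ block of $Q^{-1}$. Safety is certified when $\mathcal E_p$ lies in the safe set $X_s$.

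A static filter satisfying (3) has all singular values at least $1-\gamma$. Its reachable set therefore contains $(1-\gamma)\mathcal R_p$, so $(1-\gamma)I$ is the best static filter.

**Definition 2 (Improvement Factor).** The improvement factor of a filter with a certificate is
$$\rho=\min\{K:(1-\gamma)\mathcal R_p\subseteq K\mathcal E_p\}=\max_{c\ne0}\frac{(1-\gamma)\|g_c\|_1}{\sqrt{c^\top Xc}}. \tag{4}$$

If the certificate proves safety for $X_s$, then the best static filter keeps the plant, started at rest, in $\rho X_s$. For $X_s=\mathcal E_p$ no smaller factor works.

**Problem 1.** Let $\Lambda_m(\nu,\gamma)$ be the supremum of $\rho$ over all $m$-input plants, filters and certificates with $\min(n_p,n_f)\le\nu$. Let $\Lambda_m^{\rm diag}(\nu,\gamma)$ be the same supremum with $F$ diagonal. Determine both quantities up to absolute constants.

## III. Preliminary Tools

### A. Distortion and Invariance

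**Lemma 1.** A complex square matrix $F$ satisfies $\|F-I\|\le\gamma$ if and only if it is invertible and $W=(1-\gamma^2)F^{-1}$ satisfies $\|W-I\|\le\gamma$.

*Proof.* Since $\gamma<1$, the first condition implies invertibility. Now set $v=Fu$ in the identity
$$|(1-\gamma^2)u-v|^2-\gamma^2|v|^2=(1-\gamma^2)\big(|v-u|^2-\gamma^2|u|^2\big).\qquad\blacksquare$$

The next lemma is standard [7], [12].

**Lemma 2.** A matrix $Q=P^{-1}\succ0$ is a certificate if and only if, for some $\alpha>0$,
$$AP+PA^\top+\alpha P+\alpha^{-1}BB^\top\preceq0. \tag{5}$$
In that case all eigenvalues of $A_p$ and $A_f$ have real part at most $-\alpha/2$, and the impulse response $h$ of $H=G_cF$ satisfies
$$\int_0^\infty e^{\alpha t}|h(t)|^2dt\le\alpha\,c^\top Xc. \tag{6}$$

*Proof.* Invariance and homogeneity give $\zeta^\top Q(A\zeta+Bu)\le0$ whenever $|u|^2\le\zeta^\top Q\zeta$. By the S-lemma there is $\alpha\ge0$ such that
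$$2\zeta^\top Q(A\zeta+Bu)+\alpha(\zeta^\top Q\zeta-|u|^2)\le0\quad\text{for all }\zeta,u.$$
Since $B\neq0$, we have $\alpha>0$. Maximizing over $u$ shows that this inequality is equivalent to (5). Conversely, it implies invariance.

Inequality (5) is a Lyapunov inequality for $A+\frac\alpha2I$, which gives the eigenvalue bound. It also gives
$$\frac{d}{dt}\big(e^{\alpha t}e^{At}Pe^{A^\top t}\big)\preceq-\alpha^{-1}e^{\alpha t}e^{At}BB^\top e^{A^\top t}.$$
Integrating and evaluating at the vector $(c,0)$ proves (6). ∎

### B. Continuation across the Imaginary Axis

We use two classical facts.

*Two-constants bound.* Let $f$ be analytic on the closed half-disc $\{|s-a|\le R,\ \operatorname{Re}s\le a\}$, with $a$ real. Suppose $|f|\le\mu$ on the diameter and $|f|\le K\mu$ on the arc, where $K\ge1$. Then
$$|f(s)|\le\mu K^{2|s-a|/R}. \tag{7}$$
Indeed, with $w=(s-a)/R$, the harmonic measure of the arc is $\frac2\pi\arctan\frac{2|\operatorname{Re}w|}{1-|w|^2}\le2|w|$.

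*Landau's lemma* [13, §3.9, Lemma α]. Let $f$ be analytic with $|f(s)/f(s_0)|<e^N$ on $|s-s_0|\le2/3$, where $N>1$. Then, counting zeros with multiplicity,
$$\Big|\frac{f'(s)}{f(s)}-\sum_{f(z)=0,\ |z-s_0|\le1/3}\frac1{s-z}\Big|\le CN\qquad\text{for }|s-s_0|\le\tfrac16. \tag{8}$$

If instead $f\not\equiv0$ is rational of degree at most $\nu$ and has no poles in $|s-s_0|\le 2/3$, then (8) holds with $C\nu$ on the right. This follows from the partial fraction expansion of $f'/f$: at most $2\nu$ terms remain, each of modulus at most $6$.

The following lemma is the key step.

**Lemma 3 (Continuation to Distance $1/\log\nu$).** There is an absolute constant $\theta\in(0,1)$ with the following property. Let $G$ and $W$ be nonzero scalar rational functions with complex coefficients, at least one of degree at most $\nu$, where $\nu\ge1$. Suppose that

- $G$ and $1/W$ have no poles in $\mathbb D_1$;
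- $H=G/W$ satisfies $|H|\le1$ on $\mathbb D_1$;
- $|W-1|\le\gamma<1$ on $\operatorname{Re}s\ge0$.

Then, with $L=4096+\log\nu$,
$$|(G-H)(-\theta/L)|\le C(\gamma+L^{-1/2}).$$

*Proof.* Put $\delta=1/L$, and note that $\nu^\delta\le e$ and $L^\delta\le e$. By increasing $\gamma$ we may assume $\gamma\ge L^{-1/2}$. It then suffices to prove the bound $C\gamma$. Cauchy's estimate gives $|H'|\le2$ on $\mathbb D_{1/2}$.

Let $\varepsilon\in(0,2]$ be the maximum of $|G|$ on the closed right half of $\mathbb D_\delta$, attained at $s_0$. Put $N=\log(8/\varepsilon)>1$. Then $|H(s_0)|\ge\varepsilon/2>e^{-N}$.

*Step 1: the logarithmic derivative.* Let $z_1,\dots,z_p$ be the poles of $W$ in $|s-s_0|\le1/3$, with multiplicity. They satisfy $\operatorname{Re}z_j<0$ and $|z_j|\le1/2$. The zeros of $H$ in this disc are those of $G$ together with the $z_j$. Jensen's formula on $|s-s_0|\le2/3$ therefore gives $p\le N/\log2\le2N$.

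Define
$$v=\frac{W'}W+\sum_{j=1}^p\frac1{s-z_j},\qquad \Omega=\{|s-\delta|\le\tfrac18,\ \operatorname{Re}s\le\delta\}.$$
The half-disc $\Omega$ contains $\mathbb D_\delta$ and lies in $|s-s_0|\le1/6$. The function $v$ is analytic there, and
$$|v|\le C(\nu+N)\quad\text{on }\Omega. \tag{9}$$
If $\deg W\le\nu$, this is the rational form of (8) for $1/W$. If $\deg G\le\nu$, write $W'/W=G'/G-H'/H$ and apply the rational form to $G$ and Landau's lemma to $H$.

On the right half-plane, $|\arg W|\le\pi\gamma/2$. The gradient estimate for bounded harmonic functions yields
$$|W'/W|\le C\gamma/\delta\quad\text{on }\operatorname{Re}s=\delta. \tag{10}$$
On this line $|s-z_j|\ge\delta$, so $|v|\le CN/\delta$ on the diameter of $\Omega$. By (9), we can apply (7) with $K=\nu$. On $\mathbb D_\delta$ the exponent in (7) is at most $32\delta$. Hence
$$|v|\le CN/\delta\quad\text{on }\mathbb D_\delta. \tag{11}$$

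*Step 2: the case $\varepsilon\le L^{-2/3}$.* Let $\Pi(s)=\prod_j(s-z_j)$. The function $W\Pi$ has logarithmic derivative $v$ and modulus at most $2$ at the origin. By (11), $|W\Pi|\le e^{CN}$ on $\mathbb D_\delta$. The maximum principle gives $|H/\Pi|\le2^p$ on $\mathbb D_1$.

Multiplying these bounds and using $\varepsilon=8e^{-N}$, we obtain $|G|\le\varepsilon e^{C_1N}$ on $\mathbb D_\delta$, with an absolute constant $C_1\ge1$. Set $\theta=1/(8C_1)$. On the vertical diameter of $\mathbb D_\delta$ we have $|G|\le\varepsilon$. Thus (7), on the left half of $\mathbb D_\delta$, gives
$$|G(-\theta\delta)|\le\varepsilon e^{N/4}\le2\varepsilon^{3/4}\le2L^{-1/2}\le2\gamma .$$
Moreover $|H(0)|\le|G(0)|+\gamma|H(0)|\le\varepsilon+\gamma$. Hence $|H(-\theta\delta)|\le\varepsilon+\gamma+2\delta\le C\gamma$, which settles this case.

*Step 3: the case $\varepsilon>L^{-2/3}$.* Now $N\le L$. Since $L\ge4096$, we also have $r:=|H(s_0)|\ge8\delta$. On $\Omega$ we have $|r-s|\ge7r/8$. The bound on $H'$ therefore gives
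$$|H|\ge r/2\ \text{ on }\mathbb D_\delta,\qquad |H(s)|\le6|r-s|\ \text{ on }\Omega. \tag{12}$$

Consider
$$\Phi(s)=\frac{H(s)}{r-s}\,\frac{W'(s)}{W(s)}.$$
The poles of $W'/W$ in $\Omega$ are simple and are zeros of $H$, so $\Phi$ is analytic on $\Omega$. By (10) and (12), $|\Phi|\le C\gamma/\delta$ on the diameter.

The maximum principle gives $|H(s)/(s-z_j)|\le2$ on $\mathbb D_1$. With (9), this yields $|\Phi|\le C(\nu+N)/\delta$ on the arc. We may thus apply (7) with $K=\nu L^2$, and we obtain $|\Phi|\le C\gamma/\delta$ on $\mathbb D_\delta$.

By (12), $W$ has no poles in $\mathbb D_\delta$, and $|W'/W|\le4|\Phi|\le C\gamma/\delta$ there. Integrating from $0$ gives $W(-\theta\delta)=W(0)e^{\xi}$ with $|\xi|\le C\gamma$. Hence $|W(-\theta\delta)-1|\le C\gamma$. Since $G-H=H(W-1)$, the proof is complete. ∎

## IV. Solution to Problem 1

**Theorem 1.** For non-stealthy attacks, uniformly in integers $\nu\ge1$, in $\gamma\in(0,1)$ and in $m$,
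$$\Lambda^{\rm diag}_m(\nu,\gamma)\asymp1+\gamma\sqrt{\log\nu}\qquad(m\ge1), \tag{13}$$
$$\Lambda_m(\nu,\gamma)\asymp1+\gamma\sqrt\nu\qquad(m\ge2). \tag{14}$$
The lower bounds already hold with both $n_p\le\nu$ and $n_f\le\nu$.

*Proof of the upper bounds.* Fix a plant, a filter, a certificate, and a vector $c$ with $c^\top Xc=1$. Rescaling time changes neither (3) nor (4), so we may take $\alpha=8$ in Lemma 2. Put
$$G=(1-\gamma^2)G_c,\qquad W=(1-\gamma^2)F^{-1},\qquad H=G_cF,$$
and let $g,h$ be the impulse responses of $G,H$. Since $1-\gamma\le1-\gamma^2$, it suffices to bound $\|g\|_1$.

We have $G=HW$, and $\|W-I\|\le\gamma$ on $\operatorname{Re}s\ge0$ by Lemma 1. The functions $G$, $F$ and $H$ have no poles in $\operatorname{Re}s>-4$. By (6), the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|e^{4t}h\|_2\le\sqrt8,\qquad\|h\|_1\le1,\qquad\|g-h\|_2\le\sqrt8\,\gamma. \tag{15}$$

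For $-2\le\sigma\le0$, let $M_\sigma(\omega)=\max\{|H(s)|:|s-\sigma-i\omega|\le1\}$. By subharmonicity, $\pi M_\sigma(\omega)^2$ is at most the area integral of $|H|^2$ over the disc of radius $2$ centered at $\sigma+i\omega$. Integrating in $\omega$ and using Plancherel's theorem gives
$$\int_{\mathbb R}M_\sigma(\omega)^2d\omega\le C\|e^{4t}h\|_2^2 . \tag{16}$$
The same estimate holds for each entry of $H$ separately.

*Diagonal filters.* Here $G_j=H_jW_{jj}$ for each channel $j$, with $\deg G_j\le n_p$ and $\deg W_{jj}\le n_f$. Channels with $G_j\equiv0$ contribute nothing.

For each other channel and each $\omega$, translate the three functions by $i\omega$. Divide $G_j$ and $H_j$ by $\max_{|s-i\omega|\le1}|H_j(s)|$ and apply Lemma 3. With $\beta=\theta/L$, we obtain
$$|(G_j-H_j)(-\beta+i\omega)|\le C(\gamma+L^{-1/2})\max_{|s-i\omega|\le1}|H_j(s)| .$$
Square, integrate using (16), and sum over $j$. By (15),
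$$\|e^{\beta t}(g-h)\|_2\le C(\gamma+L^{-1/2}).$$
Therefore
$$\|g\|_1\le\|h\|_1+(2\beta)^{-1/2}\|e^{\beta t}(g-h)\|_2\le C(1+\gamma\sqrt L).$$
This is the upper bound in (13).

*General filters.* We claim that
$$\|e^{2t}g\|_2\le C\,8^\nu. \tag{17}$$
For at most $\nu$ points $\lambda_j$ in the open left half-plane, write
$$b(s)=\prod_j\frac{s+\bar\lambda_j}{s-\lambda_j}.$$
This function has modulus one on the imaginary axis.

If $n_p\le\nu$, take the $\lambda_j$ to be the eigenvalues of $A_p$. Then $G/b$ is strictly proper and has no poles in $\operatorname{Re}s\le0$. Its $L^2$ norm on the line $\operatorname{Re}s=-2$ is thus at most its norm on the imaginary axis, which is at most $C$ by (15). Since $\operatorname{Re}\lambda_j\le-4$, we have $|b|\le3^\nu$ on that line. This proves (17).

If $n_f\le\nu$, take the eigenvalues of $A_f-B_fD_f^{-1}C_f$ that lie in the open left half-plane. This is the state matrix of a realization of $W$, so $W/b$ is bounded and analytic on $\operatorname{Re}s\le0$. The maximum principle gives $\|W\|\le2|b|$ there.

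Let $\operatorname{Re}s=-2$. On the circle $|w-s|=1$,
$$|w+\bar\lambda_j|\le|w-\lambda_j|+2|\operatorname{Re}w|\le|s-\lambda_j|+7.$$
The mean of $\log|w-\lambda_j|$ over this circle is $\log\max(1,|s-\lambda_j|)$. Hence the mean of $\log|b|$ is at most $\nu\log8$. Since $\log|G|$ is subharmonic and $|G|\le2|H||b|$, we get
$$|G(s)|\le2\cdot8^\nu M_{-2}(\operatorname{Im}s).$$
Now (16) proves (17).

Finally, split the integral of $|g|$ at $T=2\nu$. By (15) and (17),
$$\|g\|_1\le\|h\|_1+\sqrt T\,\|g-h\|_2+\tfrac12e^{-2T}\|e^{2t}g\|_2\le C(1+\gamma\sqrt\nu).$$
This is the upper bound in (14). The lower bounds are proved in Section V. ∎

**Remark 1 (Order needed for a given improvement).** Let $K$ exceed a sufficiently large absolute constant. By (13), a diagonal filter with $\rho\ge K$ requires both $n_p$ and $n_f$ to be at least $\exp(K^2/(C\gamma^2))$. By (14), two coupled actuators reach the same factor on a suitable plant with $CK^2/\gamma^2$ states.

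We next show that the synthesis in [1] obtains none of this improvement. Write $V=\zeta^\top Q\zeta$ and $\dot V=2\zeta^\top Q(A\zeta+Bu_c)$. For inputs in a centered ball, the matrix inequalities of [1, Theorem 1] imply:

1. $\dot V\le0$ whenever $V\ge1$, $|u_c|\le1$ and $x_p\in X_n$;
2. for some $\tau>0$, $\ \tau\dot V\le\gamma^2|u_c|^2-|u_p-u_c|^2$ for all $\zeta,u_c$.

The first is the invariance condition, and the second is the bounded-real inequality with the same $Q$.

**Theorem 2.** Let $0<\gamma<1$, let $X_n$ be any set, and let $Q\succ0$ satisfy conditions 1 and 2. Under the static filter $(1-\gamma)I$ with $|u_c|\le1$, every plant trajectory starting in $\mathcal E_p$ remains in $\mathcal E_p$ for as long as it remains in $X_n$. In particular, $\rho\le1$ when $X_n=\mathbb R^{n_p}$.

*Proof.* Take $x\in X_n$ with $x^\top X^{-1}x\ge1$, and $w\in\mathbb R^m$ with $|w|\le1-\gamma$. The point
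$$\zeta=Q^{-1}\begin{bmatrix}X^{-1}x\\0\end{bmatrix}$$
has plant component $x$. Since $D_f$ is invertible, some $u_c$ produces $u_p=w$ at this point. For that input,
$$V=x^\top X^{-1}x,\qquad \dot V=2x^\top X^{-1}(A_px+B_pw).$$
If $|u_c|\le1$, then $\dot V\le0$ by condition 1. If $|u_c|>1$, then $|w-u_c|\ge|u_c|-(1-\gamma)>\gamma|u_c|$, and $\dot V<0$ by condition 2.

Thus, under the static filter, $x_p^\top X^{-1}x_p$ cannot increase while it is at least one and $x_p\in X_n$. ∎

**Remark 2.** The example of [1] has a centered ball of inputs and $\gamma=0.61$. Any plant ellipsoid obtained there from the synthesis inequalities is also preserved by the constant gain $0.39\,I$.

## V. Examples

This section proves the lower bounds of Theorem 1. The scalar plant $\dot x_p=-x_p+u_{p,1}$, with $F=(1-\gamma)I$ and the invariant interval $|x_p|\le1-\gamma$, has $\rho=1$. This supplies the constant terms in (13) and (14) and covers all bounded $\nu$.

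### A. Description of the Systems

For an integer $d\ge3$, let
$$\Delta(s)=\Big(\frac{s-1}{s+1}\Big)^d,\qquad q=3^d,\qquad\eta=\log(1+\gamma).$$
Then $|\Delta|\le1$ on $\operatorname{Re}s\ge0$, and $|\Delta|\le q$ on $\operatorname{Re}s\ge-1/2$. Consider the three choices
$$\text{(a)}\ \ W=\Big(1+\frac{\eta\Delta}q\Big)^q,\qquad\text{(b)}\ \ W=\begin{bmatrix}1&\gamma\Delta\\0&1\end{bmatrix},\qquad\text{(c)}\ \ W=1+\gamma\Delta .$$
Each satisfies $\|W-I\|\le\gamma$ on $\operatorname{Re}s\ge0$. In (a), this follows from $(1+\eta/q)^q-1\le e^\eta-1=\gamma$.

Take the filter, and the plant together with $c$, to be minimal realizations of
$$F=(1-\gamma^2)W^{-1},\qquad G_c=\frac{e_1^\top W}{(1-\gamma^2)(s+1)},$$
where $e_1$ is the first coordinate vector. The filter is stable and satisfies (3) by Lemma 1. In every case
$$G_cF=\frac{e_1^\top}{s+1}. \tag{18}$$

The orders $(n_p,n_f)$ are $(dq+1,dq)$ in (a), and $(d+1,d)$ in (b) and (c). To obtain more inputs, append an identity block to $W$.

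### B. Attack Analysis

The $\sqrt d$ growth of the $L^1$ norm of a Laguerre function is classical, and [11] treats its discrete analogue. We need a version that is unaffected by the other powers of $\Delta$. The proof uses an energy function of Sonin type [14].

**Lemma 4.** Let $\sum_ka_kz^k$ be a real polynomial, and let $g$ be the impulse response of $(s+1)^{-1}\sum_ka_k\Delta^k$. Then $\|g\|_1\ge|a_1|\sqrt d/4$.

*Proof.* Let $y_j(x)=e^{-x/2}L_j(x)$ be the Laguerre functions. They are orthonormal on $(0,\infty)$, and $g(t)=\sum_ka_ky_{kd}(2t)$.

Put $y=y_{d-1}$, $\psi=xy'$ and $\kappa=d-\frac12$. The standard recurrences and differential equation [14, §5.1] give
$$2\psi=d\,y_d-y_{d-1}-(d-1)y_{d-2},\qquad\psi'=-(\kappa-x/4)y .$$
Neither $d-1$ nor $d-2$ is a multiple of $d$. Hence
$$\int_0^\infty g(t)\psi(2t)\,dt=a_1d/4.$$

It remains to show that $|\psi|\le\sqrt d$. The function $E=\psi^2+x(\kappa-x/4)y^2$ satisfies $E(0)=0$ and $E'=(\kappa-x/2)y^2\le\kappa y^2$. Thus $E\le\kappa$.

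Since $\psi$ vanishes at $0$ and at infinity, $\psi^2$ attains its maximum at an interior point where $\psi'=0$. At that point $(\kappa-x/4)y=0$, so $\psi^2=E\le d$. ∎

Apply Lemma 4 to $G_c$ in (a) and (c), and to its second entry in (b). Using $\eta\ge\gamma\log2$, we get
$$(1-\gamma)\|g_c\|_1\ge\frac{\eta\sqrt d}{4(1+\gamma)}\ge\frac{\gamma\sqrt d}{12} \tag{19}$$
in all three cases. An adversary facing any static filter can thus drive $c^\top x_p$ arbitrarily close to this level, or beyond it.

### C. Attack Prevention

In (a) and (b), every pole of the plant and the filter lies in $\operatorname{Re}s<-1/2$. The plant poles, and the filter poles in (b), are at $-1$. The filter poles in (a) solve $\Delta(s)=-q/\eta$. Since $\eta<1$, this is impossible for $\operatorname{Re}s\ge-1/2$.

Consequently, for $\epsilon>0$ the matrix
$$P_\epsilon=\int_0^\infty e^te^{At}(BB^\top+\epsilon I)e^{A^\top t}dt$$
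is well defined and positive definite, and it satisfies (5) with $\alpha=1$. Its inverse is a certificate. By (18), its plant block $X_\epsilon$ satisfies
$$\lim_{\epsilon\to0}c^\top X_\epsilon c=\int_0^\infty e^te^{-2t}dt=1 .$$
With (19), the supremum of $\rho$ over these certificates is at least $\gamma\sqrt d/12$.

For $\nu\ge216$, use (a) with $d=\lfloor\log_6\nu\rfloor$. Both orders are at most $d3^d+1\le6^d\le\nu$, which proves the lower bound in (13). For $\nu\ge4$, use (b) with $d=\nu-1$, which proves the lower bound in (14). This completes the proof of Theorem 1. ∎

**Remark 3 (Safe filters that no certificate can match).** In the single-actuator example (c), equation (18) shows that the filter keeps $|c^\top x_p|\le1$ for every attack starting from rest. Yet by (13) and (19), every filter satisfying (3) for this plant, of any order and with any certificate, has
$$\max_{x\in\mathcal E_p}|c^\top x|\ge\frac{\gamma\sqrt{n_p-1}}{C\,(1+\gamma\sqrt{\log n_p})}.$$
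For fixed $\gamma$, requiring an invariant ellipsoid can therefore cost a factor of order at least $\sqrt{n_p/\log n_p}$. This happens even though all plant poles are at $-1$.

## VI. Conclusion

For non-stealthy attacks in a centered ball, we have determined up to absolute constants how much an ellipsoid-certified filter can improve on static attenuation. The answer is $1+\gamma\sqrt{\log\nu}$ for diagonal filters and $1+\gamma\sqrt\nu$ when actuators may be coupled. Any improvement requires giving up the common quadratic function for safety and distortion. Exceeding these rates requires a safety certificate other than a single nondegenerate invariant ellipsoid.

We have not optimized the constants. The corresponding rates for stealthy attacks with separate certificates, and for off-center input sets, are not settled here.

## References

[1] C. Escudero, C. Murguia, P. Massioni, and E. Zamaï, "Enforcing safety under actuator attacks through input filtering," arXiv:2111.09396, 2021.

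[2] C. Escudero, C. Murguia, P. Massioni, and E. Zamaï, "Safety-preserving filters against stealthy sensor and actuator attacks," in *Proc. IEEE Conf. Decision and Control*, 2023, pp. 5097–5104.

[3] C. Escudero, C. Murguia, D. Quevedo, P. Massioni, and E. Zamaï, "Safety filters against actuator attacks," *Int. J. Robust Nonlinear Control*, vol. 35, no. 9, pp. 3640–3657, 2025.

[4] S. H. Kafash, J. Giraldo, C. Murguia, A. A. Cárdenas, and J. Ruths, "Constraining attacker capabilities through actuator saturation," in *Proc. American Control Conf.*, 2018.

[5] C. Murguia, I. Shames, J. Ruths, and D. Nešić, "Security metrics and synthesis of secure control systems," *Automatica*, vol. 115, 2020.

[6] C. Scherer, P. Gahinet, and M. Chilali, "Multiobjective output-feedback control via LMI optimization," *IEEE Trans. Automatic Control*, vol. 42, no. 7, 1997.

[7] J. Abedor, K. Nagpal, and K. Poolla, "A linear matrix inequality approach to peak-to-peak gain minimization," *Int. J. Robust Nonlinear Control*, vol. 6, 1996.

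[8] S. Venkatesh and M. A. Dahleh, "Does star norm capture $\ell_1$ norm?" in *Proc. American Control Conf.*, 1995.

[9] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, pp. 1–6, 1987.

[10] A. Baranov and R. Zarouf, "$H^\infty$ interpolation constrained by Beurling–Sobolev norms," *Moroccan J. Pure Appl. Anal.*, vol. 9, no. 2, pp. 157–167, 2023.

[11] B. Auxemery, A. Borichev, and R. Zarouf, "Asymptotic sharpness of a Nikolskii type inequality for rational functions in the Wiener algebra," arXiv:2603.03908, 2026.

[12] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[13] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press, 1986.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
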